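# The Number of Aggregate Templates for Pairwise Separated Classes: Tight Bounds from the Maximin Correlation

Claude

*Autonomous unpublished manuscript*

Abstract—**A correlation based recognizer can be accelerated by replacing the many subclass templates of each class with a few aggregate templates. This paper studies how many are needed in the worst case, when the dimension and the number of subclasses are unrestricted. We consider $N$ classes of unit vectors, each with maximin correlation at least $\rho$, whose convex hulls are at least $\gamma$ apart, where $0<\gamma\le\rho<1$. Aggregate templates may carry additive offsets. Every subclass template must be recognized under all perturbations of norm at most $\varepsilon$, where $0<\varepsilon<\gamma/2$.**

**For fixed $\rho$, $\gamma$ and sufficiently small fixed $\varepsilon$, the answer is $\Theta(N^L)$, where $L=1+\lfloor\kappa^2\rfloor$ and $\kappa=\sqrt{1-\rho^2}/\gamma$. The upper bound is attained by iterating the maximin construction. With $s$ stages of matching, $N^{\lceil L/s\rceil}$ correlations per stage suffice and $\Omega(N^{L/s})$ can be necessary.**

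**For fixed $N$ and sufficiently large $\kappa$, the answer is exactly $2^{N-1}$. For all $N$, all $\kappa\ge1$ and $\varepsilon\le\gamma/4$, the logarithm of the answer is $\min(N,\kappa)$ up to a factor $O((\log N)^{3/2})$. The last upper bound comes from an accelerated recognition algorithm.**

Index Terms—**Pattern recognition, nearest neighbor, template matching, maximin correlation, prototypes, pairwise separability, lower bounds.**

## I. Introduction

TEMPLATE matching assigns an input to the class of the stored vector with which it is most correlated. When each class consists of many subclasses, such as the fonts of a letter, the cost of recognition grows with the number of subclasses. Avi-Itzhak, Van Mieghem, and Rub [4] proposed to determine the class first, using aggregate templates. They showed how to compute the *maximin template* of a class, the unit vector whose smallest correlation with the subclass templates is largest, and they bounded this correlation tightly.

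They also found that one template per class is not always enough. In their character recognition experiment, the classes that caused errors were split into clusters, and 94 classes ended up with 192 aggregate templates. The saving offered by aggregation depends on this number. We ask how large it must be, if the templates may be chosen in any way at all.

The reduction of nearest neighbor libraries goes back to Hart [16] and Chang [7]. Bounds on the number of templates are known for particular geometric concepts [19], in terms of a margin in a kernel feature space [8], and through nets, whose size is exponential in the doubling dimension [13]. There is also a theory for Boolean functions, which includes exponential lower bounds [3], [10], [14]. Our setting is that of classes that are linearly separable in pairs. It is classical that one linear discriminant per class may then fail [11], and the two types of classifier are compared in [9]. We know of no earlier determination of the number of templates that is needed to repair this failure.

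We show that, for many classes, this number is governed by the maximin correlation $\rho$ and the separation $\gamma$ through an integer exponent. If $\rho^2+\gamma^2>1$, the $N$ maximin templates, suitably scaled, suffice at small noise levels. As soon as $\rho^2+\gamma^2\le1$, on the order of $N^2$ templates can be necessary. The exponent rises by one each time $(1-\rho^2)/\gamma^2$ reaches an integer. For example, with $\rho=0.9$, the separations $0.45$, $0.4$, and $0.3$ give worst case orders $N$, $N^2$, and $N^3$.

The exponent is thus quadratic in $1/\gamma$. We also show that this quadratic behavior requires a very large number of classes. In general the exponent is $O(\sqrt{\log N}/\gamma)$, for noise of norm at most $\gamma/4$.

Several ingredients are borrowed. The decrease of a squared distance under projection is the mechanism of the relaxation method [1], the perceptron bound [17], and core-sets [5]. The lower bounds use the random tournaments of Erdős [12], an encoding argument in the spirit of [2], and Slepian's inequality [20]. The accelerated algorithm repeatedly halves a set of candidates, as does a randomized algorithm of Cai [6] in complexity theory. Its rate resembles that of the smooth perceptron [21], which solves a different problem.

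Section II formulates the problem, and Section III states the results. Section IV constructs the templates. Section V proves the lower bounds. Section VI presents and analyzes the accelerated algorithm, and Section VII concludes.

## II. Problem Formulation

A *library* consists of $N\ge2$ finite nonempty sets $S_1,\dots,S_N$ of unit vectors in some $\mathbf R^n$. The members of $S_c$ are the subclass templates of class $c$, and $K_c$ denotes their convex hull. Throughout, $0<\gamma\le\rho<1$ and $0<\varepsilon<\gamma/2$. We make two assumptions:

- B1. Every class has maximin correlation $\rho_c=\max_{\|t\|=1}\min_{s\in S_c}t\cdot s\ge\rho$.
- B2. The distance between $K_c$ and $K_j$ is at least $\gamma$ for all $c\ne j$.

The libraries in our lower bounds also have the following property, so that they meet all the assumptions of [4]:

- B3. The vectors of the whole library are linearly independent, and any two vectors of the same class have nonnegative correlation.

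If $P$ is the nearest point projection onto a nonempty closed convex set $K$, then

$$\|x-Py\|^2\le\|x-y\|^2-\|y-Py\|^2\qquad\text{for all }x\in K. \tag{1}$$

Let $y_c$ be the point of $K_c$ nearest to the origin. By (1), $x\cdot y_c\ge\|y_c\|^2$ on $K_c$. Also, $\min_{s\in S_c}t\cdot s\le t\cdot y_c\le\|y_c\|$ for every unit vector $t$. Hence B1 is equivalent to $\|y_c\|\ge\rho$ for all $c$, and $y_c$ is the maximin template multiplied by $\rho_c$. Again by (1),

$$\|x-y_c\|\le R:=\sqrt{1-\rho^2}\qquad\text{for all }x\in K_c. \tag{2}$$

An *aggregate template*, or simply a template, is an affine function $x\mapsto t\cdot x+b$. The offset does not take us outside correlation matching. Indeed, replace each input by $(x,1,0)$ and each template by $(t,b,b')$, with $b'$ chosen so that all templates have the same norm. Normalized correlation then ranks the templates as the affine functions do.

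**Definition:** A *recognizer* is a finite rooted tree in which every node other than the root carries a template and every leaf carries a class label. An input starts at the root and moves, in each *stage*, to a child whose template is largest at that input. The *size* of the recognizer is its number of leaves. It is *correct on* sets $X_1,\dots,X_N$ if inputs in $X_c$ reach only leaves labeled $c$, however ties are broken.

We assume that every internal node has at least two children, since other stages can be omitted. The size of a one-stage recognizer is its number of templates. The *cell* of a leaf is the set of inputs that can reach it. The cells are closed convex polyhedra and cover $\mathbf R^n$.

Let $X^\varepsilon$ denote the closed $\varepsilon$-neighborhood of $X$. We wish to find

$$k=k(N,\rho,\gamma,\varepsilon),$$

the least integer such that every library satisfying B1 and B2 has a one-stage recognizer of at most that size which is correct on $S_1^\varepsilon,\dots,S_N^\varepsilon$. The noise is essential: under B3, $N$ templates can always interpolate the labels of the noiseless library.

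We will use the quantities

$$\kappa=\frac R\gamma,\qquad L=1+\lfloor\kappa^2\rfloor,\qquad L_\varepsilon=1+\left\lfloor\frac{(R+\varepsilon)^2}{(\gamma-2\varepsilon)^2}\right\rfloor .$$

Since $\kappa^2<L$, we have $L_\varepsilon=L$ for all sufficiently small $\varepsilon$. The symbol $\log$ denotes the binary logarithm.

## III. Solution of the Template Counting Problem

We state the results here and prove them in Sections IV to VI.

**Theorem 1 (Main Result):** *For all $N\ge2$, $0<\gamma\le\rho<1$, and $0<\varepsilon<\gamma/2$,*

$$\left(\frac{\varepsilon^2N}{2^{36L}\gamma^2}\right)^{L}\le k\le N^{L_\varepsilon}. \tag{3}$$

*In particular, if $\rho$, $\gamma$, and $\varepsilon$ are fixed and $\varepsilon$ is small enough that $L_\varepsilon=L$, then $k=\Theta(N^L)$ as $N\to\infty$.*

**Theorem 2 (Small Separation):** *For all parameters as in Theorem 1, $k\le2^{N-1}$. For every $N$ there is a $\kappa_0(N)$ such that $k=2^{N-1}$ whenever $\kappa\ge\kappa_0(N)$.*

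**Theorem 3 (Any Number of Classes):** *There are absolute constants $\beta_1,\beta_2>0$ such that, for all parameters as in Theorem 1 with $\kappa\ge1$ and $\varepsilon\le\gamma/4$,*

$$\beta_1\min\{N,\kappa\}\le\log k\le\beta_2\min\{N,\ \kappa(\log N)^{3/2}\}. \tag{4}$$

In all three theorems, the upper bounds are achieved by recognizers that are correct on the larger sets $K_c^\varepsilon$. The lower bounds are proved for libraries that satisfy B3, and they hold for the size of recognizers with any number of stages.

**Corollary (Stages versus Correlations):** *Fix $\rho$, $\gamma$, $\varepsilon$ with $L_\varepsilon=L$, and fix $1\le s\le L$. Every library satisfying B1 and B2 has a recognizer, correct on the sets $K_c^\varepsilon$, with at most $s$ stages and at most $N^{\lceil L/s\rceil}$ templates compared in each stage. For some such libraries, every recognizer with at most $s$ stages that is correct on the sets $S_c^\varepsilon$ has a stage that compares $\Omega(N^{L/s})$ templates.*

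## IV. Construction of the Templates

### A. Iterated Maximin Templates

Let $X_c=K_c^\varepsilon$, $g=\gamma-2\varepsilon$, and $r=R+\varepsilon$. The sets $X_c$ are compact, convex, and at least $g$ apart. By (2), $X_c$ lies within distance $r$ of $y_c$. Let $P_c$ be the projection onto $X_c$.

**Definition:** A *word* is a nonempty sequence $\omega=(c_1,\dots,c_i)$ of classes in which adjacent entries differ. Its label is $c_i$, and its *iterated maximin point* is

$$y(\omega)=P_{c_i}\cdots P_{c_2}\,y_{c_1}\in X_{c_i}.$$

Its *cost* at an input $x$ is

$$J(\omega)=\|x-y(\omega)\|^2+(i-1)\tau,\qquad\text{where }\tau=r^2/L_\varepsilon<g^2 .$$

The function $\|x\|^2-J(\omega)$ is affine in $x$. Minimizing the cost over a finite set of words is therefore one stage of template matching.

**Lemma 1 (Improvement of a Wrong Word):** *Let $x\in X_c$, and let $\omega$ be a word with cost at most $r^2$ whose label is not $c$. Then $\omega$ has length less than $L_\varepsilon$, and the word $\omega c$ has strictly smaller cost.*

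*Proof:* The point $y(\omega)$ is at distance at least $g$ from $X_c$. By (1),

$$J(\omega c)\le J(\omega)-g^2+\tau<J(\omega)\le r^2=L_\varepsilon\tau .$$

If $\omega$ has length $i$, then $J(\omega c)\ge i\tau$. Hence $i<L_\varepsilon$. □

**Lemma 2:** *Let $q_1,\dots,q_s$ be positive integers with sum $L_\varepsilon$. There is a recognizer with at most $s$ stages, correct on $X_1,\dots,X_N$, whose $m$th stage compares at most $N^{q_m}$ templates.*

*Proof:* The first stage minimizes the cost over words of length at most $q_1$. There are $N\sum_{i<q_1}(N-1)^i\le N^{q_1}$ of these. For $m>1$, stage $m$ minimizes over the current word and its extensions by at most $q_m$ entries. There are $\sum_{i\le q_m}(N-1)^i\le N^{q_m}$ of these. We output the label of the chosen word as soon as that word is shorter than its stage permits, and in any case after stage $s$.

Let $x\in X_c$. The word $(c)$ has cost at most $r^2$, and so does every chosen word. Suppose that the final word $\omega$ has a wrong label. By Lemma 1, its length is less than $L_\varepsilon$, so it is shorter than its stage permits. Then $\omega c$ was available in the same stage and has smaller cost, a contradiction. □

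Taking $s=1$ gives the upper bound in Theorem 1. Taking all $q_m\le\lceil L/s\rceil$ gives the upper bound in the Corollary.

The construction also applies when the hulls of the classes overlap and the classes are divided into clusters, as in [4]. In that case $N$ counts clusters, B1 is required of each cluster, and B2 is required only of clusters from different classes. A word is labeled by the class of its last cluster, and the proofs are unchanged.

### B. Merging Stages

The next lemma uses geometrically decreasing weights, a device familiar from the simulation of decision lists [10], [15].

**Lemma 3:** *If a recognizer is correct on compact sets $X_1,\dots,X_N$, then so is some one-stage recognizer of the same size.*

*Proof:* Write $f_v$ for the template at node $v$, and let $B$ bound all $|f_v|$ on $\bigcup_cX_c$. To a leaf $v$ reached by the path $v_1,\dots,v_d=v$, assign the template $F_v=\sum_i\lambda^if_{v_i}$, where $0<\lambda<1$.

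Let $x\in X_c$, and let $v$ be a leaf whose label is not $c$. Since $x$ cannot reach $v$, some $v_i$ has a sibling $u$ with $f_u(x)>f_{v_i}(x)$. The largest such difference is continuous in $x$. By compactness, it is at least some $\delta>0$ that does not depend on $x$, $c$, or $v$. For this choice of $i$ and $u$, any leaf $v'$ whose path passes through $u$ satisfies

$$F_{v'}(x)-F_v(x)\ge\lambda^i\left(\delta-\frac{2B\lambda}{1-\lambda}\right).$$

This is positive for small $\lambda$, so a leaf with a wrong label never has the largest template. □

Now apply the elimination scheme of [18]. In each of $N-1$ stages, two remaining classes are compared by a hyperplane that strictly separates their sets $K_c^\varepsilon$, and the loser is removed. The true class never loses. This recognizer has size $2^{N-1}$, so Lemma 3 gives the upper bound in Theorem 2.

## V. Lower Bounds

### A. Reduction to Convex Covers

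**Definition:** Compact convex sets $Q_1,\dots,Q_N$ in the closed unit ball of $\mathbf R^d$ are *admissible* if

- they are at distance at least $\gamma$ from each other and at least $\rho$ from the origin,
- each contains a point of norm less than one, and
- any two points of the same set have a nonnegative scalar product.

A *separating cover* is a finite family of nonempty closed convex sets that covers $\mathbf R^d$, in which each member $C$ has an index $j(C)$ such that $\operatorname{dist}(C,Q_c)>\varepsilon/3$ for all $c\ne j(C)$.

**Lemma 4 (Realization by a Library):** *Suppose that every separating cover for the admissible sets $Q_1,\dots,Q_N$ has at least $k_0>0$ members. Then there is a library satisfying B1, B2, and B3 for which every recognizer that is correct on the sets $S_c^\varepsilon$ has size at least $k_0$.*

*Proof:* The points of norm less than one are dense in $Q_c$. Choose a finite set $F_c$ of them such that every point of $Q_c$ is within $\varepsilon/3$ of $F_c$. Let $m=\lceil18k_0/\varepsilon^2\rceil$. For every $q\in\bigcup_cF_c$, introduce $m$ new coordinate vectors $e_{q,1},\dots,e_{q,m}$, and put

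$$S_c=\left\{q+\sqrt{1-\|q\|^2}\;e_{q,i}\ :\ q\in F_c,\ 1\le i\le m\right\}.$$

These are unit vectors and satisfy B3. Orthogonal projection onto $\mathbf R^d$ maps $K_c$ into $Q_c$, which gives B1 and B2.

Suppose that a correct recognizer has size less than $k_0$. It has fewer than $2k_0$ templates. Let $\Pi$ be the orthogonal projection onto the span of their gradients. For every $q$ we have $\sum_i\|\Pi e_{q,i}\|^2\le\operatorname{tr}\Pi<2k_0$. Thus some $e=e_{q,i}$ satisfies $\|\Pi e\|\le\varepsilon/3$.

Let $z\in\mathbf R^d$ be within $\varepsilon/3$ of $Q_c$. Choose $q\in F_c$ with $\|z-q\|\le2\varepsilon/3$, and take $e$ as above. The point

$$z'=z+\sqrt{1-\|q\|^2}\,(e-\Pi e)$$

belongs to $S_c^\varepsilon$, and every template has the same value at $z$ and $z'$. Hence $z$ reaches only leaves labeled $c$. The nonempty intersections of the cells with $\mathbf R^d$ therefore form a separating cover with fewer than $k_0$ members, a contradiction. □

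A cover must contain every point, including points that belong to no class. Both lower bounds choose such points at random and show that one member of the cover can contain only a small fraction of them.

### B. Many Classes

We prove the lower bound in Theorem 1. Fix a tournament on $\{1,\dots,N\}$, so that of any two classes exactly one *beats* the other. An element of a set $T$ is its *winner* if it beats all other elements of $T$. In $\mathbf R^{N+1}$, define

$$p(T)=\sqrt{\rho^2-\gamma^2}\;e_0+\gamma\sum_{v\in T}e_v,$$

$$Q_c=\operatorname{conv}\{p(T):|T|\le L\text{ and }c\text{ is the winner of }T\}.$$

These sets are admissible. All coordinates are nonnegative, and the squared norms lie between $\|p(\{c\})\|^2=\rho^2$ and $\rho^2+(L-1)\gamma^2\le1$. If $c$ beats $j$, then coordinate $c$ equals $\gamma$ on $Q_c$ and $0$ on $Q_j$.

A separating cover has at least $N$ members, which settles the case $L=1$. Assume that $L\ge2$, and let $w=32L^22^L$. Since $L\le2^{L-1}$, we have $36w^5\le2^{36L}$. We may also assume that $N\ge2w$, because otherwise the left side of (3) is less than one.

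**Definition:** A set $W$ of $w$ classes is *rich* if, for every $D\subset W$ with $|D|<L$, at least $16L^2$ elements of $W\setminus D$ beat every element of $D$.

**Lemma 5:** *In some tournament, at least half of all sets of $w$ classes are rich.*

*Proof:* Orient each pair by an independent fair coin. For fixed $W$ and $D$, the number of elements of $W\setminus D$ that beat all of $D$ is binomial, with mean at least $(w/2)2^{-(L-1)}=32L^2$. By the Chernoff bound, it is below $16L^2$ with probability at most $e^{-4L^2}$. There are at most $w^L$ sets $D$, and $\ln w\le3.2L$ for $L\ge2$. Thus $W$ fails to be rich with probability at most $e^{-0.8L^2}<1/2$. The lemma follows by averaging. □

Fix such a tournament and a separating cover.

**Lemma 6 (Short Lists):** *Let $C$ be a member of the cover, and let $T$ be a set of at most $L$ classes that has a winner other than $j(C)$. There is a set $\Lambda(C,T)$ of at most $(3\gamma w/\varepsilon)^2$ classes with the following property. If $W\supset T$, $|W|=w$, and $p(W)\in C$, then $W\setminus T$ meets $\Lambda(C,T)$.*

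*Proof:* The point $p(T)$ is at distance more than $\varepsilon/3$ from $C$. Hence there is a unit vector $u$ with $u\cdot(z-p(T))>\varepsilon/3$ for all $z\in C$. Put

$$\Lambda(C,T)=\{v\in\{1,\dots,N\}:u_v>\varepsilon/(3\gamma w)\}.$$

The bound on its size follows from $\|u\|=1$. For $z=p(W)$ we obtain $\gamma\sum_{v\in W\setminus T}u_v>\varepsilon/3$, so some $v\in W\setminus T$ is in the list. □

The next lemma shows that, once the member containing $p(W)$ is known, $L$ elements of a rich set $W$ can be recovered from the others with a bounded amount of information.

**Lemma 7:** *Let $W$ be rich and $p(W)\in C$. There are a set $B=\{b_1,\dots,b_L\}$ of $L$ distinct elements of $W$, and elements $c_1,\dots,c_L\in W\setminus B$, such that one of the following holds:*

1) *$b_i\in\Lambda(C,\{b_1,\dots,b_{i-1},c_i\})$ for all $i$.*
2) *There is a set $D\subset W\setminus B$ with $|D|<L$ such that $b_i\in\Lambda(C,D\cup\{c_i\})$ for all $i$.*

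*Proof:* Start with $D=\emptyset$ and repeat the following step while $|D|<L$. Call $c\in W\setminus D$ *eligible* if $c\ne j(C)$ and $c$ beats all of $D$. There are at least $16L^2-1$ eligible elements. For each of them, use Lemma 6 to choose

$$\varphi(c)\in\Lambda(C,D\cup\{c\})\cap\big(W\setminus(D\cup\{c\})\big).$$

If $\varphi$ takes some value at least $L$ times, append one such value to $D$. Otherwise stop.

Suppose that $D$ reaches size $L$. Let $b_1,\dots,b_L$ be its elements in order of arrival. When $b_i$ was appended, it had at least $L$ preimages, none equal to $b_i$. At most $L-1$ of them lie in $B$, so one can serve as $c_i$. This gives 1).

Suppose instead that the process stops early. Then every value of the current $\varphi$ has at most $L-1$ preimages. Choose eligible elements $c_1,\dots,c_L$ one at a time, so that the $2L$ elements $c_i$, $\varphi(c_i)$ are all distinct. At each choice, at most $2(L-1)$ elements have been used. They and their preimages exclude at most $2L(L-1)<16L^2-1$ candidates, so the choice is possible. Setting $b_i=\varphi(c_i)$ gives 2). □

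*Proof of Theorem 1:* Let the cover have $k'$ members. By Lemma 7, a rich set $W$ is determined by the following data:

- a member $C$ containing $p(W)$, with $k'$ possibilities;
- the set $W\setminus B$, with $\binom N{w-L}$ possibilities;
- either the statement that 1) holds or the set $D$ of 2), with at most $w^L$ possibilities in total;
- the elements $c_1,\dots,c_L$, with at most $w^L$ possibilities;
- the positions of $b_1,\dots,b_L$ in their successive lists, with at most $(3\gamma w/\varepsilon)^{2L}$ possibilities.

Therefore

$$\frac12\binom Nw\le k'\binom N{w-L}\left(\frac{9\gamma^2w^4}{\varepsilon^2}\right)^L .$$

Since $\binom Nw/\binom N{w-L}\ge((N-w)/w)^L\ge(N/(2w))^L$, it follows that

$$k'\ge\frac12\left(\frac{\varepsilon^2N}{18\gamma^2w^5}\right)^L\ge\left(\frac{\varepsilon^2N}{2^{36L}\gamma^2}\right)^L .$$

Lemma 4 transfers this bound to a library. The upper bound was proved in Section IV.A. □

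A recognizer with at most $s$ stages and at most $b$ templates per stage has size at most $b^s$. This gives the lower bound in the Corollary.

### C. Small Separation

We use the following case of Slepian's inequality [20]. If $Y_1,\dots,Y_m$ are jointly Gaussian, with mean zero, variance one, and nonpositive pairwise covariances, then

$$\Pr(Y_i\le s\text{ for all }i)\le\Phi(s)^m, \tag{5}$$

where $\Phi$ is the standard normal distribution function.

We also use a standard bound on conditional means. If $G$ is a centered Gaussian vector with covariance $\sigma^2I$ and $E$ is an event of positive probability, then

$$\|\mathbf E[G\mid E]\|\le\sigma\sqrt{2\ln(1/\Pr(E))}. \tag{6}$$

To see this, let $\mu$ be the conditional mean. Jensen's inequality gives $e^{v\cdot\mu}\le e^{\sigma^2\|v\|^2/2}/\Pr(E)$ for every $v$, and we take $v=\mu/\sigma^2$.

Assume that $\kappa\ge N$. Let $\mathcal A$ be the space of antisymmetric $N\times N$ arrays, with $\|x\|^2=\sum_{c<j}x_{cj}^2$. Define unit vectors $e_{cj}=-e_{jc}$ by $e_{cj}\cdot x=x_{cj}$. Put $a=\max\{\rho,1/\sqrt2\}$ and $r=\sqrt{1-a^2}\ge R/\sqrt2$. In $\mathbf R\times\mathcal A$, let

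$$Q_c=\{(a,x):x\in H_c,\ \|x\|\le r\},\qquad H_c=\{x:x_{cj}\ge\gamma/2\text{ for all }j\ne c\}.$$

The coordinate $x_{cj}$ shows that $Q_c$ and $Q_j$ are at least $\gamma$ apart. Scalar products are at least $a^2-r^2\ge0$. Since $\gamma\sqrt N/2<r$, each set contains a point of norm less than one. The sets are therefore admissible.

**Lemma 8:** *If a separating cover for these sets has $k'$ members, then for every $s>0$,*

$$\frac1{k'}\le\Phi(s)^{N-1}+N\exp\left(-\frac{s^2\kappa^2}{N}\right). \tag{7}$$

*Proof:* Let $\eta=\gamma\sqrt N/2$ and $\sigma=\eta/s$. Let $G$ be a centered Gaussian vector in $\mathcal A$ with covariance $\sigma^2I$. Fix a member $C$ of the cover, and put

$$C'=\{x:(a,x)\in C\},\qquad C''=\{x\in C':\|x\|\le r\}.$$

It suffices to bound $\Pr(G\in C')$ by the right side of (7).

For $c\ne j(C)$, the compact convex set $C''$ is disjoint from $H_c$. Hence there is a unit vector $u_c$, whose scalar product is bounded below on $H_c$, such that

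$$u_c\cdot x<\inf_{z\in H_c}u_c\cdot z\qquad\text{for all }x\in C''.$$

(If $C''$ is empty, take any $e_{cj}$.) Boundedness forces $u_c$ to be a nonnegative combination of the orthonormal vectors $e_{cj}$, $j\ne c$. This has two consequences. First, the infimum is at most $\eta$, by the Cauchy–Schwarz inequality. Second, $u_c\cdot u_l\le0$ for $c\ne l$, because the two vectors share at most the coordinate $x_{cl}$, and there they have opposite signs.

Let $E_c$ be the event that $G\in C'$ and $u_c\cdot G\ge\eta$. Suppose that $\Pr(E_c)\ge e^{-r^2/(2\sigma^2)}$. By convexity, $\mu=\mathbf E[G\mid E_c]$ lies in $C'$ and satisfies $u_c\cdot\mu\ge\eta$. By (6), it lies in $C''$. This contradicts the choice of $u_c$. Hence

$$\Pr(E_c)<e^{-r^2/(2\sigma^2)}\le e^{-s^2\kappa^2/N}.$$

If $G\in C'$ and no $E_c$ occurs, then $u_c\cdot G/\sigma\le s$ for all $N-1$ indices $c\ne j(C)$. By (5), this has probability at most $\Phi(s)^{N-1}$. □

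*Proof of Theorem 2:* Since $\Phi(0)=1/2$, we can choose $s>0$ with $\Phi(s)^{N-1}<1/(2^{N-1}-1)$. For $\kappa$ sufficiently large in terms of $N$, the whole right side of (7) is less than $1/(2^{N-1}-1)$. Since $k'$ is an integer, $k'\ge2^{N-1}$. Now apply Lemma 4. The upper bound was proved in Section IV.B. □

*Proof of the lower bound in Theorem 3:* For $\kappa\ge N$, Lemmas 4 and 8 with $s=1$ give $1/k\le(0.85)^{N-1}+Ne^{-N}$. Together with the trivial bound $k\ge2$, this yields $\log k=\Omega(N)$.

For $2\le\kappa<N$, use this construction with $\lfloor\kappa\rfloor$ classes. Give each remaining class a single new coordinate vector. Properties B1, B2, and B3 are preserved, and a correct recognizer for the enlarged library restricts to one for the original library. Hence $\log k=\Omega(\kappa)$. For $\kappa<2$, the bound $k\ge2$ is enough. □

## VI. Accelerated Recognition

### A. The Algorithm

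It remains to prove the upper bound in Theorem 3. Let $\kappa\ge1$, $\varepsilon\le\gamma/4$, and $X_c=K_c^\varepsilon$. We measure lengths in units of $\gamma/4$. The sets $X_c$ are then at least $2$ apart, and $X_c$ lies within distance $r=5\kappa$ of $y_c$.

For $c\ne j$, choose affine functions $h_{cj}=-h_{jc}$ with unit gradients such that

$$h_{cj}\ge1\quad\text{on }X_c. \tag{8}$$

Put $h_{cc}=0$. The parameters of the algorithm are

$$\alpha^2=\max\{1,\ r/\sqrt{\log N}\},\qquad\theta=1/100,\qquad M=\lceil900\alpha^2\rceil,$$

with $\alpha>0$. The algorithm maintains an estimate $y$ of the input $x$ and a set $A$ of candidate classes. A *claim* of class $j$ is an affine function $f$ for which $f(x)\ge0$ is guaranteed, given the outcomes of the earlier stages, if $x\in X_j$.

*Screening* a finite list of claims consists of two steps.

a) Compare the template $0$ with the templates $u\cdot(x-y)-\alpha$, where $u$ ranges over the vectors $\pm\nabla f/\|\nabla f\|$ for the nonconstant claims $f$. If the template of some $u$ wins, make the *correction* $y\leftarrow y+\alpha u$ and repeat a).

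b) When $0$ wins, remove from $A$ every class that has a claim $f$ in the list with $f(y)<-\alpha\|\nabla f\|$.

The algorithm is as follows.

**Step 1:** Let $y$ be a point among $y_1,\dots,y_N$ nearest to $x$, and let $A=\{1,\dots,N\}$. Screen the functions $h_{jl}$, $j\neq l$, where $h_{jl}$ is a claim of class $j$.

**Step 2:** If $A$ has one element, output it. Otherwise begin a new *phase*, with $U_j$ equal to the zero affine function for every $j\in A$.

**Step 3:** Perform the following *round* for $t=1,\dots,M$, and then return to Step 2.

a) For $j\in A$ let $z_j=\theta\nabla U_j$, and let $\bar z$ be the average of these vectors. Define the affine functions

$$\ell_j(v)=\frac1{|A|}\sum_{l\in A}h_{jl}(v+z_l-\bar z).$$

Select a class $c\in A$ that maximizes $\ell_c(x)$.

b) Compare $0$ with the templates $h_{jc}$, $j\ne c$. If $0$ wins, output $c$.

c) For each $j\in A$, add to $U_j$ the function

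$$G_j=h_{jc}-\ell_j+\ell_c .$$

Screen the functions $U_j-t$, $j\in A$, where $U_j-t$ is a claim of class $j$.

The input enters only through comparisons of templates, and the templates in each stage are determined by the earlier outcomes. Each stage compares at most $2N^2+1$ templates.

### B. Explanation and Proof of the Algorithm

In Section IV, the guaranteed decrease of $\|x-y\|^2$ per projection is only a constant in the present units. Here each correction gains $\alpha^2$. The price is a coarse estimate $y$, and the rounds compensate for it by accumulating evidence in the functions $U_j$. The shifts $z_j$ are chosen so that antisymmetry prevents most candidates from accumulating evidence simultaneously.

Fix $x\in X_{c^*}$ and any way of breaking ties.

**Lemma 9 (Correctness):** *The class $c^*$ is never removed, and no other class is output. There are at most $r^2/\alpha^2$ corrections in total. After a screening, every screened claim $f$ of a remaining class satisfies*

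$$f(x)\ge-2\alpha\|\nabla f\|. \tag{9}$$

*Proof:* Initially $\|x-y\|\le r$. A correction is made only if $u\cdot(x-y)\ge\alpha$, so it decreases $\|x-y\|^2$ by at least $\alpha^2$. This bounds the number of corrections.

When $0$ wins in a screening, $|f(x)-f(y)|\le\alpha\|\nabla f\|$ for every $f$ in the list. This gives (9). It also shows that a function with $f(x)\ge0$ never causes a removal.

By (8), the functions screened in Step 1 are claims, and Step 3b outputs $c$ exactly when $c=c^*$. Whenever Step 3c is reached, we therefore have $c\ne c^*$. By induction $c^*\in A$, so the choice of $c$ gives

$$G_{c^*}(x)=h_{c^*c}(x)+\ell_c(x)-\ell_{c^*}(x)\ge1 .$$

Hence $U_{c^*}(x)\ge t$ after the update in round $t$, and $c^*$ survives the screening. □

**Lemma 10 (Cancellation):** *In every round, with $A$ as at the start of the round,*

$$\sum_{j\in A}G_j(x+z_j)=0. \tag{10}$$

*Proof:* Write $\mathbf E$ for averaging over indices in $A$. Since $\ell_c$ is affine,

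$$\mathbf E_j\,\ell_c(x+z_j)=\ell_c(x+\bar z)=\mathbf E_l\,h_{cl}(x+z_l)=-\mathbf E_j\,h_{jc}(x+z_j).$$

Moreover,

$$\mathbf E_j\,\ell_j(x+z_j)=\mathbf E_{j,l}\,h_{jl}(x+z_j+z_l-\bar z)=0,$$

because the argument is symmetric in $j$ and $l$, while $h_{jl}=-h_{lj}$. The two identities give (10). □

**Lemma 11 (Halving):** *A completed phase removes at least half of the candidates present at its start.*

*Proof:* Let there be $n_0$ candidates at the start of the phase and $n_1$ at its end. For each of the $n_0$ candidates, consider

$$\Psi_j=U_j(x)+\frac\theta2\|\nabla U_j\|^2,$$

where $U_j$ keeps its last value once $j$ is removed. A round increases $\Psi_j$, for $j\in A$, by

$$G_j(x)+\theta\nabla U_j\cdot\nabla G_j+\frac\theta2\|\nabla G_j\|^2=G_j(x+z_j)+\frac\theta2\|\nabla G_j\|^2. \tag{11}$$

We have $\|\nabla G_j\|\le3$. By Lemma 10, at the end of the phase,

$$\sum_j\Psi_j\le4.5\,\theta Mn_0. \tag{12}$$

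We now bound each $\Psi_j$ from below. If $j$ remains after round $t$, then (9) gives

$$\Psi_j\ge t-2\alpha\|\nabla U_j\|+\frac\theta2\|\nabla U_j\|^2\ge t-\frac{2\alpha^2}\theta. \tag{13}$$

This also holds for $t=0$.

Next, (9) applied in Step 1 shows that $|h_{jl}(x)|\le2\alpha$ for any two candidates $j$ and $l$. All $z_j$, and hence $\bar z$, have norm at most $3\theta M$. Thus, for $i,j\in A$,

$$|h_{jc}(x+z_j)|\le2\alpha+3\theta M,\qquad|\ell_i(x+z_j)|\le2\alpha+9\theta M.$$

The increment (11) is therefore at least $-6\alpha-21\theta M$. A class removed in round $t$ satisfied (13) for $t-1$, so its final value obeys

$$\Psi_j\ge-\frac{2\alpha^2}\theta-6\alpha-21\theta M. \tag{14}$$

Combining (12), (13) with $t=M$, and (14), we obtain

$$n_1M-n_0\left(\frac{2\alpha^2}\theta+6\alpha+21\theta M\right)\le4.5\,\theta Mn_0 .$$

Since $\theta=1/100$, $\alpha\ge1$, and $M\ge900\alpha^2$,

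$$\frac{n_1}{n_0}\le0.255+\frac{206}{900}<\frac12 .$$

□

*Proof of the upper bound in Theorem 3:* By Lemmas 9 and 11, the algorithm outputs $c^*$ within $1+\log N$ phases. Apart from corrections, Step 1 uses two stages and each round uses at most three. The total number of stages is at most

$$2+\frac{r^2}{\alpha^2}+3M(1+\log N)=O\left(\log N+\kappa\sqrt{\log N}\right). \tag{15}$$

Stop the algorithm with an arbitrary label if it exceeds this bound or if $A$ becomes empty. Neither event occurs for inputs in $\bigcup_cX_c$. We obtain a recognizer that is correct on the sets $X_c$ and has at most $2N^2+1$ children at each node. By Lemma 3,

$$\log k=O\left((\log N)^2+\kappa(\log N)^{3/2}\right).$$

This is $O(\kappa(\log N)^{3/2})$ when $\kappa\ge\sqrt{\log N}$.

When $1\le\kappa<\sqrt{\log N}$, Theorem 1 gives the same bound, because

$$L_\varepsilon\le1+(2\kappa+1/2)^2\le8\kappa\sqrt{\log N}.$$

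Finally, $\log k\le N-1$ by Theorem 2. □

## VII. Conclusion

We have studied the worst case number of aggregate templates needed to recognize $N$ pairwise separated classes in the presence of bounded noise. For fixed $0<\gamma\le\rho<1$ and a sufficiently small fixed noise level, this number is

$$\Theta\left(N^{\,1+\lfloor(1-\rho^2)/\gamma^2\rfloor}\right).$$

The maximin templates of [4] are the first level of a construction that attains this order. For a fixed number of classes and sufficiently large $\kappa$, the number is exactly $2^{N-1}$.

These are worst case statements. The hard libraries have many subclasses and high dimension, and a particular library may need far fewer templates. The merging of stages in Lemma 3 may also require high numerical precision; Theorem 1 does not use it.

Between the two extreme regimes, Theorem 3 leaves a factor of at most $O((\log N)^{3/2})$ between the bounds on $\log k$. Closing this gap remains open, as does finding the exact exponent at noise levels for which $L_\varepsilon>L$.
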